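# The consequences of anonymity and positive responsiveness for a given network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Axioms for accessibility and centrality indices relate many networks to each other, while a user has only one network to evaluate. We ask what two basic axioms, anonymity and positive responsiveness to distances, imply for that network. On networks with distances 1 and 2, that is, on simple graphs, it is coNEXP-complete to decide whether every index with these properties ranks a given node above another. It is NEXP-complete to decide whether some such index yields a prescribed ranking. Both problems stay hard if dominance preservation, homogeneity and flatness preservation are also required.

Hence, without any unproved assumption, the comparisons forced by the two axioms cannot be recognized in polynomial time, and they do not all have certificates of polynomial length. For some $c>0$ and infinitely many $n$, we construct a forced comparison on $n$ nodes whose every derivation from the axioms involves at least $2^{n^c}$ networks. The completeness results also hold for round-robin tournaments with draws and for approval elections.

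**JEL classification number:** D71, D85

**AMS classification number:** 68Q17, 91B14, 91D30

## 1 Introduction

Subsection 1.1 poses the problem, Subsection 1.2 reviews related work, and Subsection 1.3 summarizes the results.

### 1.1 Motivation

An accessibility index ranks the nodes of a network by their pairwise distances. Different indices disagree, and axioms are the usual ground for choosing among them. Csató (2015) gives axioms for the distance sum, argues against the independence property among them, and proposes an index without it. He also raises an objection to the axiomatic method itself: it does not tell a user what the axioms mean for the network at hand.

The objection leads to three precise questions about a given network and a list of axioms:

1. Which comparisons of nodes are shared by all indices satisfying the axioms?
2. Is a proposed ranking produced by at least one such index?
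3. If a comparison is forced, how many other networks must be consulted to see why?

We study them for two axioms of Csató's paper that remain when independence is abandoned. *Anonymity* says that the labels of the nodes do not matter. *Positive responsiveness to distances* says that a node falls behind every rival it did not beat when its distance to a third node grows.

### 1.2 Some approaches to index-free conclusions

The pair of axioms goes back to May (1952). Rubinstein (1980) shows that, together with independence, it singles out the score ranking of a tournament. In network analysis, monotonicity requirements start with Sabidussi (1966). Positive responsiveness is known there as strict rank monotonicity, and Boldi, Furia and Vigna (2023) show that most classical centralities violate it on undirected graphs.

Schoch and Brandes (2016) look for the comparisons on which centrality indices agree. They prove that the standard indices respect neighbourhood inclusion, the graph version of Csató's dominance. Schoch (2018) studies the rankings compatible with this preorder, which is easy to compute.

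Deriving the outcome of a single election from axioms was proposed by Cailloux and Endriss (2016) and automated by Boixel and Endriss (2020). Peters, Procaccia, Psomas and Zhou (2020) prove that Borda outcomes have explanations of quadratic length, and that this is optimal in their framework. The closest work to ours is by Boixel and de Haan (2021), who show that finding justifications is computationally hard. There the axioms belong to the input, so a hard problem can be written into them. Here the axioms are fixed, and only the network varies.

### 1.3 Aims and tools

Theorem 1 settles the complexity of the first two questions for networks with distances 1 and 2. They are coNEXP-complete and NEXP-complete, respectively. Theorem 3 shows that the answer to the third can be $2^{n^c}$. These are worst-case results. They rule out any efficiently checkable description of the comparisons shared by all anonymous and strictly rank monotone centralities, whether by dominance, by symmetries, or by short chains of modifications of the network.

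The proof starts from an index that ranks a leaf above a well-connected node in one particular network. The axioms carry this decision to exponentially many other networks. In each of them, the need for a complete and transitive ranking obliges the index to make further choices. We arrange that the choices can be made consistently exactly if an exponentially large Boolean formula is satisfiable. The harder direction is to turn a satisfying assignment into an index on *all* networks.

Section 2 introduces the model and states the main theorem, which is proved in Section 3. Section 4 deals with the length of explanations and with two other ranking problems. Section 5 concludes.

## 2 Forced comparisons

This section recalls the axioms, treats two simple systems of them, and states the main result.

### 2.1 The model

**Definition 1.** *Transportation network*: A pair $(N,D)$, where $N$ is a set of $n$ nodes and $D=(d_{ij})$ is a symmetric nonnegative matrix with zero diagonal that satisfies the triangle inequality. It is *two-valued* if all off-diagonal entries are 1 or 2.

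The triangle inequality is automatic for such entries. Two-valued networks are therefore identified with simple graphs, whose edges are the pairs at distance 1.

**Definition 2.** *Accessibility index*: A function that assigns a real number to each node of each transportation network, a smaller number being better.

Only the induced ranking, a complete and transitive relation, will matter. We write $i\succeq_D j$ if $i$ is at least as accessible as $j$, and use $\succ_D$ and $\sim_D$ accordingly. The *distance sum* is the index $d_i^\Sigma=\sum_k d_{ik}$.

**Definition 3.** *Anonymity* ($ANO$): Relabelling the nodes relabels the ranking in the same way.

**Definition 4.** *Responsiveness*: Let $i,j,k$ be distinct, and let the transportation networks $D,D'$ differ only in $d'_{jk}>d_{jk}$.

- *Positive responsiveness to distances* ($PRD$) requires that $i\succeq_D j$ implies $i\succ_{D'}j$.
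- *Weak responsiveness to distances* ($WRD$) requires that both $i\succeq j$ and $i\succ j$ pass from $D$ to $D'$.

On two-valued networks these are the contrapositives of strict rank monotonicity and rank monotonicity in Boldi, Furia and Vigna (2023).

**Definition 5.** *Further axioms* (Csató, 2015):

- *Dominance preservation* ($DP$): $i\succ_D j$ if $i$ dominates $j$, that is, $d_{ik}\le d_{jk}$ for all $k\ne i,j$, with at least one strict inequality.
- *Homogeneity* ($HOM$): $D$ and $\beta D$ have the same ranking for all $\beta>0$.
- *Flatness preservation* ($FP$): all nodes are tied if all distance sums are equal.
- *Independence of irrelevant distances* ($IID$): the comparison of two nodes does not depend on the distance between two other nodes.

**Definition 6.** *Forced comparison and attainable ranking*: A system of axioms *forces* $i\succ j$ in $(N,D)$ if $i\succ_D j$ for every index satisfying it. A ranking of $N$ is *attainable* in $(N,D)$ if some index satisfying the axioms produces it.

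### 2.2 Axioms and their consequences

**Proposition 1.**

1. *Under $ANO$ and $DP$, a ranking is attainable if and only if it respects dominance and ties any two nodes related by an automorphism.*
2. *Under $ANO$, $PRD$ and $IID$, the only attainable ranking of a two-valued network is that of the distance sum.*

*Proof.* The conditions in part 1 are clearly necessary. If they hold, use the given ranking on the networks isomorphic to $D$, and the distance sum elsewhere.

Part 2 follows the idea of Rubinstein (1980). The distance sum satisfies the three axioms. For any index that does, $IID$ allows us to delete all edges avoiding $i$ and $j$. If the two nodes have equal degrees, an automorphism now exchanges them, so they are tied. If $j$ has the smaller degree, the graph arises from one with equal degrees by deleting edges between $j$ and third nodes. Then $PRD$ gives $i\succ j$. ∎

**Example 1.** Let $d_{13}=d_{24}=4$, $d_{12}=d_{34}=5$, $d_{14}=6$ and $d_{23}=7$. No node dominates another, and $2\sim3\succ1\sim4$ is attainable under $ANO$ and $DP$. However, all four nodes would be symmetric with $d_{23}=6$. Thus $ANO$ and $PRD$ force $1\succ2$.

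One auxiliary network was enough in Example 1. The general situation is very different. Recall that NEXP is the class of problems decidable in nondeterministic time $2^{n^{O(1)}}$, and coNEXP consists of their complements.

**Theorem 1.** *Consider the axioms $ANO$ and $PRD$, and let the input network be two-valued.*

1. *Deciding whether $i\succ j$ is forced is coNEXP-complete, even if the graph is connected and $j$ is a leaf.*
2. *Deciding whether a given ranking is attainable is NEXP-complete.*

*Both hardness statements remain valid if any of $DP$, $HOM$ and $FP$ are added.*

A *succinct formula* is a Boolean circuit that returns the three literals of a clause when given its number in binary. Variables are named by binary strings of a fixed length $b$, so there may be exponentially many variables and clauses. Satisfiability of succinct formulas is NEXP-complete under polynomial-time reductions (Papadimitriou and Yannakakis, 1986; Papadimitriou, 1994, Chapter 20).

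**Theorem 2.** *From a succinct formula $\Phi$, one can compute in polynomial time a connected graph $(N,D)$, a node $i$, a leaf $j$, and a ranking $R$ with $j$ strictly above $i$, such that the following hold.*

1. *If $\Phi$ is satisfiable, then $R$ is attainable under $ANO$, $PRD$, $DP$, $HOM$ and $FP$.*
2. *If $\Phi$ is unsatisfiable, then $i\succ_D j$ for every index satisfying $ANO$ and $PRD$, and $i\succeq_D j$ for every index satisfying $ANO$ and $WRD$.*

*Proof of Theorem 1 from Theorem 2.* Hardness is immediate. For membership, consider a table that ranks every two-valued network on $N$ and satisfies $ANO$ and $PRD$ among these networks. A table can be guessed and checked in time $2^{O(n^2)}$, so it is enough to show that it extends to an index.

For any $D$ on $N$, let $\bar D$ be the graph of the pairs with $d_{uv}\le1$. Rank $D$ as the table ranks $\bar D$, and break ties in favour of the smaller value of $d^\Sigma_v(D)-d^\Sigma_v(\bar D)$. This is anonymous and agrees with the table on two-valued networks. An increase of $d_{jk}$ either deletes the edge $jk$ from $\bar D$, or keeps $\bar D$ and raises the tie-breaking values of $j$ and $k$ only. So $PRD$ holds. Networks of other sizes are ranked by the distance sum. ∎

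**Remark 1.** The same proof without tie-breaking shows that it is coNEXP-complete to decide whether $ANO$ and $WRD$ force $i\succeq j$ in a two-valued network.

## 3 The reduction

The network of Theorem 2 consists of a large frame and four further nodes, called *contestants*. Each contestant is joined to a set of frame nodes, called *attributes*. Subsection 3.1 defines the attributes and their symmetries. Subsection 3.2 solves the ranking problem for the contestants, and Subsection 3.3 transfers the solution to networks.

### 3.1 Attributes and symmetries

Let $P=\mathbb Z_3^{b+1}$, and let $\operatorname{sg}y$ be the first coordinate of $y\in P$. A *literal* is a vector $y\in P$ with $\operatorname{sg}y\ne0$, and its negation is $-y$. The variable of $\Phi$ named $x\in\{0,1\}^b$ is identified with $(1,x)$. A truth assignment makes exactly one literal of each pair $\{y,-y\}$ true.

We can compute in polynomial time a space $\Omega=\mathbb Z_3^q$ and a system $\Psi$ of constraints on $P^3\times\Omega$, each involving at most three coordinates, such that

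$$
\Psi(y_0,y_1,y_2,\omega)\text{ holds for some }\omega\iff (y_0,y_1,y_2)\text{ is a cyclic shift of a clause of }\Phi .
$$

Indeed, let $\omega$ list the number of the clause, the shift, and the gate values of a circuit that checks them.

Put $Z=P\times P\times(P\times\Omega)^3$, and let $I$ be its set of scalar coordinates. Elements of $Z$ are written as $(a,s,w)$ with $w=(w^0,w^1,w^2)$. In Subsections 3.1 and 3.2, the subscript $k$ is taken modulo 3.

**Definition 7.** *Attributes and blocks*: The set of attributes is

$$A=\{(k,J,\xi):k\in\mathbb Z_3,\ J\subseteq I,\ 1\le|J|\le3,\ \xi\in\mathbb Z_3^J\}.$$

The entry $k$ is the *slot* of the attribute. For $z\in Z$, the *block* $[z]_k$ is the set of all attributes $(k,J,z|_J)$.

The set $A$ has polynomial size, but there are exponentially many blocks. All blocks have the same size $\mu$.

A triple $\tau=(\tau_0,\tau_1,\tau_2)\in Z^3$ acts on $A$ as the translation $(k,J,\xi)\mapsto(k,J,\xi+\tau_k|_J)$. Writing $\tau_k=(a_k,s_k,w_k)$, we call it *admissible* if

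$$
s_k=a_{k+1}\quad\text{and}\quad w_k^0+w_{k-1}^1+w_{k-2}^2=0\qquad\text{for all }k. \tag{1}
$$

The *rotation* is the map $(k,J,\xi)\mapsto(k+1,J,\xi)$. The equations (1) are linear and invariant under rotation. Therefore the powers of the rotation, followed by admissible translations, form a group $\Gamma$.

**Notation 1.** For a block $B=[a,s,w]_k$ and $y\in P$:

- $B+y=[a+y,s,w]_k$.
- $B\to B'$ means that $B'=[a',s',w']_{k+1}$ with $a'=s$. The pair $(B,B')$ is then *linked*.
- The *key* $\kappa(B)$ is the attribute $(k+1,\{e\},\operatorname{sg}s)$, where $e\in I$ is the first coordinate of the component $a$.

Finally, $B_1=[0]_1$ and $B_2=[0]_2$.

All three notions commute with the action of $\Gamma$. If $B\to B'$, then $\kappa(B)\in B'$ and $B+y\to B'$, while $B'\to B$ is impossible.

**Lemma 1.** *For every linked pair $(B,B')$, exactly one $\gamma\in\Gamma$ maps $(B_1,B_2)$ to $(B,B')$.*

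*Proof.* The slot of $B$ determines the power of the rotation, so we may assume that it is slot 1. Then $B$ and $B'$ prescribe $\tau_1$ and $\tau_2$, and the link gives $s_1=a_2$. Each of the other five equations in (1) determines a different one of $a_0,s_0,w_0^0,w_0^1,w_0^2$. ∎

The formula enters through a single set $H\subseteq A$. Define three systems of constraints on $(a,s,w)$, writing $w^t=(y_t,\omega_t)$:

- System 0: $\operatorname{sg}a\ne0$, $s=0$, $a=y_0$ and $\Psi(y_0,y_1,y_2,\omega_0)$.
- Systems 1 and 2: $\operatorname{sg}a\ne0$, $s=0$ and $w=0$.

Vector equations are read coordinatewise. Let $H$ contain $(k,J,\xi)$ if $\xi$ satisfies every constraint of system $k$ whose coordinates lie in $J$. Then $[z]_k\subseteq H$ if and only if $z$ solves system $k$. For a linked pair, put $H(B,B')=\gamma H$, with $\gamma$ from Lemma 1.

A *triangle* is a triple of blocks $G_k=[a_k,s_k,w_k]_k$ with $G_0\to G_1\to G_2\to G_0$. Its *labels* are

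$$(y_k,\omega_k)=w_k^0+w_{k-1}^1+w_{k-2}^2\qquad(k=0,1,2).$$

Admissible translations preserve the labels, and the rotation shifts them cyclically. The triangle $([0,0,w]_0,B_1,B_2)$ has labels $w^0,w^1,w^2$, so all triples of labels occur.

**Lemma 2.** *Let $B\to B'$, and let $(G_0,G_1,G_2)$ be a triangle with labels $(y_k,\omega_k)$.*

- (a) *Neither $\kappa(B)$ nor $\kappa(B')$ belongs to $H(B,B')$.*
- (b) *In the slots of $B$ and $B'$, the blocks contained in $H(B,B')$ are exactly $B+y$ and $B'+y$, where $y$ is a literal.*
- (c) *$G_k+y\subseteq H(G_{k+1},G_{k+2})$ if and only if $y=y_k$ and $\Psi(y_k,y_{k+1},y_{k+2},\omega_k)$ holds.*

*Proof.* By Lemma 1, we may take the linked pair to be $(B_1,B_2)$. Part (a) follows from the constraint $\operatorname{sg}a\ne0$, and part (b) from systems 1 and 2. In part (c) we then have $k=0$ and $G_0+y=[y,0,w]_0$, where $w$ lists the labels. The claim is system 0. ∎

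### 3.2 Rules for four contestants

**Definition 8.** *Rule*: A *profile* gives a set $S_v\subseteq A$ to each of four contestants $v$. A *rule* assigns a ranking of the contestants to every profile. It must commute with permutations of the contestants, and be unchanged when one $\gamma\in\Gamma$ is applied to all four sets.

- A rule is *weakly monotonic* if both $u\succeq v$ and $u\succ v$ survive when $S_v$ is replaced by a subset.
- It is *strictly monotonic* if, for $u\neq v$, the relation $u\succeq v$ becomes $u\succ v$ when $S_v$ is replaced by a proper subset.

Contestants will often be named by their sets. The *initial profile* is $(B_1,B_2,L_0,H)$, where $L_0=\{\kappa(B_2)\}$.

**Proposition 2.** *Suppose that in the initial profile a weakly monotonic rule has $L_0\succ H$, or a strictly monotonic rule has $L_0\succeq H$. Then $\Phi$ is satisfiable.*

*Proof.* Call a literal $y$ *chosen* if

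$$
B\succ B+y\quad\text{in the profile }(B,\ B+y,\ B',\ \{\kappa(B')\})
$$

for a linked pair $B\to B'$. By Lemma 1, the choice of the pair does not matter. Since $B+y\to B'$, the literal $-y$ is chosen exactly if $B+y\succ B$ in the same profile. So $y$ and $-y$ are never both chosen. It remains to find a chosen literal in each clause $(y_0,y_1,y_2)$.

Pick $\omega_k$ with $\Psi(y_k,y_{k+1},y_{k+2},\omega_k)$, and a triangle with labels $(y_k,\omega_k)$. Let

$$X=(G_0+y_0)\cup(G_1+y_1)\cup(G_2+y_2).$$

By Lemma 2(b) and (c), $X\subseteq H(G_{k+1},G_{k+2})$ for every $k$.

The ranking of $(G_0,G_1,G_2,X)$ has no strict cycle, so $G_{k+1}\succeq G_k$ for some $k$. Write $B=G_{k+1}$, $B'=G_{k+2}$ and $L=\{\kappa(B')\}$. As $L\subseteq G_k$, we get $B\succeq L$ in the profile $(B,B',L,X)$.

The profile $(B,B',L,H(B,B'))$ is an image of the initial one under $\Gamma$. In the weakly monotonic case, shrinking its last set gives $L\succ X$ in $(B,B',L,X)$, and hence $B\succ X$. In the strictly monotonic case we obtain at least $B\succeq X$. Now shrink $X$ to its proper subset $B+y_{k+1}$. In both cases $B\succ B+y_{k+1}$, so $y_{k+1}$ is chosen. ∎

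For the converse, fix a truth assignment. A set is *clean* for a block $B$ if it contains no block $B+y$ with $y$ a false literal. Subsets of a clean set are clean.

A set that is not a block is *small* if it has at most $\mu$ elements, and *large* otherwise. The *height* of a set is its size, except that a block has height $\mu+\tfrac12$. Height increases strictly with inclusion. It places the three classes in the order small, block, large.

The rule will rank by height, apart from the exceptions prescribed below.

**Definition 9.** *Priority*: A *pattern* is a quadruple $(B,B',L,X)$ with $B\to B'$, $\kappa(B')\in L$ and $X\subseteq H(B,B')$. Contestant $u$ has *priority* over another contestant $v$, written $u\rhd v$, if some pattern fits a row of this table.

| Type | Sets of the other two | $S_u$ | $S_v$ | Condition |
|---|---|---|---|---|
| 1 | $B,B'$ | $=L$ | $=X$ | none |
| 2 | $B',X$ | $=L$ | $\subseteq B$ | $X$ is large and not clean for $B$ |
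| 3 | $B',L$ | $\supseteq B$ | $=X$ | $L$ is small, $X$ is clean for $B$ |
| 4 | $B,L$ | $\supseteq B'$ | $=X$ | $L$ is small |

We call $u$ the winner and $v$ the loser.

**Lemma 3.** *For any truth assignment, $u\rhd v$ persists if $S_u$ grows or $S_v$ shrinks. Moreover, $u\rhd v$ and $v\rhd u$ cannot both hold.*

*Proof.* Persistence is read from the table. For asymmetry, consider the sets of the other two contestants.

*Two blocks.* Only type 1 applies, and the order of the linked pair is determined. The winner holds $\kappa(B')$, while the loser does not, by Lemma 2(a).

*A block in slot $k$ and a large set.* Only type 2 applies. The winner holds an attribute of slot $k+1$, while the set of the loser lies in slot $k-1$.

*A block $M$ and a small set.* Only types 3 and 4 apply. By Lemma 2(a), a loser never holds $\kappa(M)$, whereas a winner of type 4 does. So mutual priorities would both be of type 3, with blocks $E\subseteq S_u$ and $E'\subseteq S_v$ such that $E\to M$ and $E'\to M$. Since $E'\subseteq S_v\subseteq H(E,M)$, Lemma 2(b) gives $E'=E+y$ for a literal $y$. The set $S_v$ is clean for $E$, so $y$ is true. The set $S_u$ is clean for $E'$, so $-y$ is true. This is a contradiction. ∎

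**Lemma 4.** *If the assignment satisfies $\Phi$, there is a rule such that in every profile*

- (i) *$u\rhd v$ implies $u\succ v$;*
- (ii) *if $u\succeq v$ and $S_u$ has smaller height than $S_v$, then $u\rhd v$.*

*Proof.* Call a priority *irregular* if the class of the winner is not higher than that of the loser. For the other priorities, (i) follows from (ii) and asymmetry.

A loser of type 2 is not large, and a winner of type 3 or 4 is not small. Consequently, irregular priorities can occur only in the following profiles, where s, b and l stand for small, block and large.

| Profile | Possible irregular priorities |
|---|---|
| bbss, blss | between the two small sets |
| bbll, bsll | between the two large sets |
| bbsl | small over large (type 1), small over block (type 2), block over large (types 3, 4) |
| bbbb | type 1 |
| bbbs | small over block (type 1), between blocks (types 3, 4) |
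| bbbl | block over large (type 1), between blocks (type 2) |

All unlisted profiles are ranked by height. So are those in the first two rows, except that the two indicated sets follow their priority if there is one. They are the only members of their class, so no other comparison is affected.

*Case bbsl.* An irregular priority exists only if the four sets form a pattern $(B,B',L,X)$ with $L$ small and $X$ large. If they do not, rank by height. If they do, this pattern is unique. The irregular priorities are $L\rhd X$ and $B'\rhd X$, together with $B\rhd X$ if $X$ is clean for $B$, and $L\rhd B$ if it is not. Use, respectively,

$$
B\sim B'\succ L\succ X\qquad\text{or}\qquad B'\succ L\succ X\succ B. \tag{2}
$$

Both (i) and (ii) hold.

In the remaining cases we show that priority among the blocks is acyclic. A group of blocks can then be ordered *by depth*: a block is higher if the longest chain of priorities among blocks starting from it is longer.

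*Case bbbb.* In any priority the winner holds $\kappa(B')$, so the three blocks other than the loser occupy all three slots. Every loser is therefore one of the two contestants that share a slot. A cycle consists of losers, so it would have length two, contrary to Lemma 3. Order the blocks by depth.

*Case bbbs.* Let $L$ be the small set. If $u\rhd v$ for two blocks, the four sets form a pattern with $X=S_v$. Hence $L\rhd v$, and the two blocks other than $v$ are linked.

In a cycle of length three, any two blocks would be linked, so they would form a triangle. Then $S_v$ would contain the key $\kappa(B')$ of its pattern, contrary to Lemma 2(a). So priority among the blocks is acyclic.

Place below $L$ the blocks over which it has priority, and place the other blocks above $L$. Order each group by depth. Since the loser of every priority between blocks is in the lower group, (i) and (ii) hold.

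*Case bbbl.* Let $X$ be the large set. If $u\rhd v$ for two blocks and $B'$ is the third block, then $(S_v,B',S_u,X)$ is a pattern and $X$ is not clean for $S_v$. In particular, $u\rhd X$.

A cycle of length three would thus be a triangle $(G_0,G_1,G_2)$ such that, for every $k$, the set $X$ is not clean for $G_k$ and $X\subseteq H(G_{k+1},G_{k+2})$. So there would be false literals $y'_k$ with

$$G_k+y'_k\subseteq X\subseteq H(G_{k+1},G_{k+2}).$$

By Lemma 2(c), $y'_k$ is the literal $y_k$ in the labels of the triangle, and $(y_0,y_1,y_2)$ is a cyclic shift of a clause. That clause would be false, a contradiction.

Place above $X$ the blocks that have priority over it, and place the other blocks below $X$. Order each group by depth. Since the winner of every priority between blocks is in the upper group, (i) and (ii) hold.

Every notion used above is invariant under $\Gamma$ and under renaming the contestants, so we have defined a rule. ∎

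**Proposition 3.** *If $\Phi$ is satisfiable, some strictly monotonic rule ranks the initial profile as $B_2\succ L_0\succ H\succ B_1$.*

*Proof.* Take the rule of Lemma 4. Suppose that $u\succeq v$ in a profile, and that $v\succeq u$ after $S_v$ is replaced by a proper subset $S'_v$.

If $S_u$ has smaller height than $S_v$, then $u\rhd v$ by (ii). This persists in the second profile, contrary to (i). Otherwise $S'_v$ has smaller height than $S_u$, so $v\rhd u$ in the second profile. This persists in the first, again contrary to (i). Hence the rule is strictly monotonic.

The initial profile is a pattern with $L_0$ small. By Lemma 2(b), $H$ is large and not clean for $B_1$. So the second ranking in (2) applies. ∎

### 3.3 From rules to accessibility indices

We first realize $\Gamma$ by a graph. The technique is standard. It goes back to Frucht (1939), and the use of local gadgets for linear equations follows Cai, Fürer and Immerman (1992).

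**Lemma 5.** *One can compute in polynomial time an integer $r\ge\max\{|A|,16\}$ and a connected graph $F$ on $6r$ nodes, including $A$, with these properties:*

- *all degrees lie between $5r$ and $6r$;*
- *the automorphisms of $F$ preserve $A$, and their restrictions to $A$ form exactly $\Gamma$.*

*Proof.* Consider the following relations on $A$:

1. for each $J$, the set of attributes of the form $(k,J,\xi)$;
2. the ordered pairs of attributes in slots $k$ and $k+1$;
3. the pairs $\big((k,\{x\},\alpha),(k,\{x\},\alpha+1)\big)$;
4. the pairs $\big((k,J,\xi),(k,\{x\},\xi_x)\big)$ with $x\in J$;
5. for each scalar equation in (1), the tuples of one-coordinate attributes that solve it, with the three values of $k$ collected in one relation.

The group $\Gamma$ preserves them all. Conversely, take a permutation preserving them. By item 2 it shifts the slots cyclically, so we may assume that it fixes each slot. By items 1 and 3 it translates the one-coordinate attributes. By items 1 and 4 it is a translation of all of $A$. Item 5, applied to the zero solutions, shows that the translation is admissible.

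Next we form a coloured graph in which $A$ is one colour class. For every tuple of every relation, add a node, and join it to each entry of the tuple by a path of length two. Colour the tuple node by the relation, and the middle node of each path by the relation and the position. The colour-preserving automorphisms restrict exactly to $\Gamma$. No node is isolated, and each edge joins different colours.

Let this graph have $\nu$ nodes, and number its colours $t=1,2,\dots$. For each $t$, add a clique of size $2\nu t$ and join it completely to colour class $t$. The nodes of this clique and class have degrees in $[2\nu t,\,2\nu t+\nu)$, so degrees reveal $t$. The old nodes are those having a neighbour with a different $t$. Hence the colours may be forgotten.

The resulting graph has $r\geq|A|\ge16$ nodes, none adjacent to all others. Add $5r$ nodes adjacent to everything. Automorphisms preserve this new set, and the degree bounds follow. ∎

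For a profile $\mathbf S$, let $D(\mathbf S)$ be the graph obtained from $F$ by adding four pairwise non-adjacent contestants with neighbourhoods $S_v$. It has $n=6r+4$ nodes.

**Proposition 4.** *Every strictly monotonic rule extends to an index satisfying $ANO$, $PRD$, $DP$, $HOM$ and $FP$, in the following sense. In $D(\mathbf S)$, the index ranks the nodes of $F$ first, by distance sum. The contestants follow in the order of the rule, with ties broken by distance sum.*

*Proof.* Networks whose size is not $6r+4$ are ranked by distance sum. Let $D$ be any transportation network of that size.

A *copy* is a set $U$ of $6r$ nodes on which $D$ is isomorphic to $\beta$ times the two-valued network of $F$, for some *scale* $\beta>0$. A node $v$ is *remote* from $U$ if

$$d_v^\Sigma>d_u^\Sigma+3r\beta\qquad\text{for all }u\in U .$$

*A node remote from a copy belongs to no copy.* Suppose that $v$ is remote from $U$ and lies in a copy $U'$ of scale $\beta'$. The two copies share at least two nodes, so $\beta'\le2\beta$. Take $u\in U\cap U'$. Apply the degree bounds inside $U'$, and the triangle inequality to the four nodes outside it. This gives

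$$d_v^\Sigma-d_u^\Sigma\le r\beta'+4d_{uv}\le(r+8)\beta'\le3r\beta,$$

a contradiction.

*The index.* Unless $D$ has exactly one copy, rank by distance sum. If it has exactly one, identify that copy with $F$ by an isomorphism. Give each of the four other nodes the set $S_v=\{a\in A:d_{va}\le\beta\}$. This profile is determined up to $\Gamma$, so its ranking by the rule is well defined.

Rank the non-remote nodes first, by distance sum. The remote nodes follow in the order of the rule, with ties broken by distance sum. Remote nodes have larger distance sums than all others. Thus the index differs from the distance sum only in comparisons of two nodes remote from a unique copy.

In $D(\mathbf S)$, contestants have degree at most $r$ and frame nodes have degree at least $5r$. So all four contestants are remote from $F$, which is therefore the only copy. The ranking is as claimed.

*The axioms other than $PRD$.* The properties $ANO$ and $HOM$ are clear. If all distance sums are equal, no node is remote, which gives $FP$. If $i$ dominates $j$, then $d_i^\Sigma<d_j^\Sigma$. If both are remote from a unique copy, then also $S_i\supseteq S_j$. The rule ties equal sets and is monotonic, so it has $i\succeq j$. This proves $DP$.

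*Positive responsiveness.* Let $D'$ arise from $D$ by increasing $d_{jk}$, and suppose that $i\succeq_D j$ and $j\succeq_{D'}i$ for some $i\ne j,k$. The value $d_i^\Sigma$ is the same in both networks.

A set $U$ avoiding $j$ is a copy in both networks or in neither. For such a copy, two facts hold:

- (F1) If $j$ is remote from $U$ in $D$, it is remote in $D'$, because no distance sum grows more than its own. Then $j$ lies in no copy of either network, so they have the same copies.
- (F2) If $i$ is remote from $U$ in $D'$, it is remote in $D$.

First suppose that $d_i^\Sigma>d_j^\Sigma(D)$. Since $i\succeq_D j$, both nodes are remote from a unique copy $U$ of $D$. By (F1), $U$ is the unique copy of $D'$ and $j$ is remote there. Since $j\succeq_{D'}i$, so is $i$.

Now suppose that $d_i^\Sigma\le d_j^\Sigma(D)<d_j^\Sigma(D')$. Since $j\succeq_{D'}i$, both nodes are remote from a unique copy $U$ of $D'$. By (F2), $i$ is remote in $D$, and hence so is $j$. By (F1), $U$ is the unique copy of $D$.

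In either case, the rule compares $i$ and $j$ in both networks. The two profiles agree except that $S'_j\subseteq S_j$. A proper inclusion contradicts strict monotonicity. If the profiles are equal, the rule must tie $i$ and $j$, and tie-breaking yields

$$d_i^\Sigma\le d_j^\Sigma(D)<d_j^\Sigma(D')\le d_i^\Sigma,$$

which is impossible. ∎

*Proof of Theorem 2.* Let $D$ be the graph of the initial profile. Let $i$ be the contestant with set $H$, and $j$ the one with the singleton $L_0$. The ranking $R$ orders the frame by distance sum, followed by $B_2\succ L_0\succ H\succ B_1$. All of these are computable in polynomial time.

Part 1 follows from Propositions 3 and 4.

For part 2, restrict an anonymous index to the contestants of the graphs $D(\mathbf S)$. By Lemma 5, this is a rule. Removing an attribute from a set increases one distance from 1 to 2. So the rule is strictly monotonic under $PRD$, and weakly monotonic under $WRD$. Proposition 2 completes the proof. ∎

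**Remark 2.** The proof of Proposition 2 uses only nonempty sets. Part 2 of Theorem 2 therefore holds even for indices defined only on connected graphs.

## 4 Further consequences

We now turn to the third question of the Introduction, and then to other ranking problems.

### 4.1 The length of explanations

**Proposition 5.** *There is an $\varepsilon>0$ such that the comparisons forced by $ANO$ and $PRD$ in two-valued networks with $n$ nodes cannot be recognized in nondeterministic time $O(2^{n^\varepsilon})$.*

*Proof.* Otherwise Theorem 1, applied with a small enough $\varepsilon$ for each reduction, gives $\mathrm{coNEXP}\subseteq\mathrm{NTIME}(2^n)\subseteq\mathrm{NEXP}$. Taking complements shows that $\mathrm{coNEXP}=\mathrm{NEXP}$. Hence $\mathrm{NEXP}=\mathrm{NTIME}(2^n)$, which contradicts the nondeterministic time hierarchy theorem (Seiferas, Fischer and Meyer, 1978). ∎

Thus no sound proof system with polynomial-time verification has polynomial-length proofs of all forced comparisons. For derivations that apply the axioms directly, explicit examples can be given. The next definition adapts that of Boixel and Endriss (2020).

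**Definition 10.** *Explanation*: Let $\mathcal X$ be a set of transportation networks on $N$ that contains $D$. It *explains* $i\succ j$ in $D$ if $i\succ_D j$ for every assignment of rankings to $\mathcal X$ that satisfies all instances of $ANO$ and $PRD$ within $\mathcal X$.

**Theorem 3.** *There is a $c>0$ with the following property. For infinitely many $n$, some two-valued network on $n$ nodes has a comparison that is forced by $ANO$ and $PRD$, but whose every explanation contains at least $2^{n^c}$ pairwise non-isomorphic networks.*

*Proof.* For $b\ge2$ and $m=2^b-1$, take the $2^b$ clauses

$$x_1,\qquad \neg x_t\vee x_{t+1}\quad(1\le t<m),\qquad \neg x_m,$$

padded to length three by repeating literals. They are unsatisfiable, but become satisfiable if any one is dropped. Their circuit has size polynomial in $b$. So Theorem 2 gives a forced comparison $i\succ j$ in a network $D$ whose size $n\ge b$ is polynomial in $b$.

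Lemma 3 holds for every assignment. The proof of Lemma 4 used satisfaction only for profiles consisting of a triangle and a large set, and only for the clause read from the labels of that triangle. Hence the construction of Proposition 4 needs at most one clause to be true in order to rank a given network. Isomorphic networks need the same clause.

Let $\mathcal X\ni D$ contain fewer than $2^b$ isomorphism types. Some clause is needed by no member of $\mathcal X$. Choose an assignment satisfying all the other clauses. The construction then ranks every member of $\mathcal X$, with $j\succ_D i$. Each instance of $ANO$ or $PRD$ was verified using only the rankings of the networks in that instance and of their profiles. So all instances within $\mathcal X$ hold, and $\mathcal X$ is not an explanation. ∎

### 4.2 Tournaments and elections

In a *round-robin tournament with draws*, each pair of players meets once. A ranking method is anonymous if it commutes with relabelling the players. It is positively responsive if $i\succeq j$ becomes $i\succ j$ whenever the result of $j$ against a third player worsens.

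In an *approval election*, each voter approves a set of candidates. Here anonymity includes neutrality, so both voters and candidates may be relabelled. Positive responsiveness means that $i\succeq j$ becomes $i\succ j$ whenever $j\neq i$ loses an approval.

**Theorem 4.** *In both settings, under anonymity and positive responsiveness, deciding whether $i\succ j$ is forced is coNEXP-complete, and deciding whether a ranking is attainable is NEXP-complete.*

*Proof.* For membership, guess the rankings of all instances of the given dimensions. For hardness, encode the graph $F$ as follows.

- *Tournaments.* The frame players are the nodes and edges of $F$. Each edge beats its two ends, and all other frame games are drawn. Contestant $v$ draws with the other contestants and with $S_v$, and loses the remaining games. The score counts 2 for a win and 1 for a draw.
- *Elections.* The voters are the nodes of $F$. Each edge is a frame candidate, approved by all voters except its two ends. Contestant $v$ is approved by $S_v$. The score is the number of approvals.

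Both frames have the same automorphisms as $F$, so Proposition 2 applies as before.

For the converse, follow Proposition 4 with the negative score in place of the distance sum. A copy is a set of all but four players or candidates that induces an instance isomorphic to the frame. The set $S_v$ consists of the attributes that do not beat $v$, or that approve $v$, respectively.

Call $v$ remote if its score is at most $2r$. The contestants of the encoded instances have scores at most $r+3$, so they are remote. Every member of a copy has score at least $6r-2$, so nobody remote belongs to a copy. Facts (F1) and (F2) are immediate, and the verification of positive responsiveness is unchanged. ∎

## 5 Concluding remarks

On two-valued networks, anonymity and positive responsiveness determine the ranking completely once independence of irrelevant distances is added. Without independence, recognizing their consequences is coNEXP-complete. Csató's objection thus holds in a strong form: in the worst case, what these two axioms say about a given network can be neither computed quickly nor explained briefly.

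Some issues remain open. For inputs with arbitrary distances we have only the lower bound. The triangle inequality blocks the obvious reduction to finitely many networks, and we do not know whether the general problem is decidable. Our frames have large automorphism groups, so trees or networks with pairwise distinct distances may be much easier. Finally, the index of Proposition 4 is not constructed to be continuous, and the effect of requiring continuity is unknown.
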